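\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.2cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\renewcommand{\labelenumi}{(\roman{enumi})}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{fact}[theorem]{Fact}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Pro}{\operatorname{P}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\lin}{\operatorname{lin}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\innp}[1]{\langle#1\rangle}

\begin{document}

\title{\sffamily On the length and depth of formulae for projections\\ onto intersections of halfspaces}
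\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
The projection onto the intersection of two halfspaces has a short explicit formula. We consider $m$ halfspaces whose normals have a Gram matrix with no zero minor, and formulae built from arbitrary differentiable functions and from lexicographically smooth functions (for example, convex or Lipschitz semialgebraic ones) of boundedly many variables. We prove that such a formula needs $2^{\Omega(m)}$ nonsmooth operations to give even one Lagrange multiplier of the projection within a constant factor. We then allow intermediate results to be reused, the operations being differentiable functions, maxima, minima and arbitrary locally Lipschitz functions of two variables. With $d\geq2$ layers of nonsmooth operations, the least number of operations is $2^{\Theta(m/d)}$, up to a factor polynomial in $m$. For generic linearly independent normals with prescribed orthogonal pairs, both lower bounds hold for some multiplier, with $m$ replaced by the treewidth of the graph of nonorthogonal pairs.
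\end{abstract}

\section{Introduction}

Our standing assumption is that
\[
\boxed{\ \text{$\mathcal H$ is a real Hilbert space, $m\geq 2$, and $u_1,\ldots,u_m\in\mathcal H$ are linearly independent.}\ }
\]
Write $I:=\{1,\ldots,m\}$, fix real numbers $(\eta_i)_{i\in I}$, and put
\[
\boxed{\ W_i:=\{x\in\mathcal H:\innp{x,u_i}\leq\eta_i\},\qquad H_i:=\{x\in\mathcal H:\innp{x,u_i}=\eta_i\},\qquad C:=\textstyle\bigcap_{i\in I}W_i.\ }
\]
Then $\Pro_Cx=x-\sum_{i\in I}\lambda_iu_i$ with unique \emph{multipliers} $\lambda_i\geq0$, and a formula for $\Pro_C$ amounts to a formula for these. Let $G:=(\innp{u_i,u_j})_{i,j\in I}$. We say that $G$ is in \emph{general position} if all of its square submatrices are invertible. For $m=2$, this means that $\innp{u_1,u_2}\neq0$.

For two halfspaces, the multipliers are given by a short list of cases \cite[Proposition~29.23]{BC}. Ouyang \cite{Ouyang} found the corresponding list for a hyperplane and a halfspace, and used these lists to compare the projector onto the intersection with compositions of the individual projectors. For $m$ halfspaces, the closed form of Rutkowski \cite{Rutkowski} involves a choice among the possible sets of active constraints. In \cite[Section~7]{Ouyang}, Ouyang observes that the number of cases grows exponentially and proposes to look for a simpler way of handling many sets. Counting cases does not tell us whether a short formula exists: pairwise orthogonal normals produce $2^m$ cases, and yet $\lambda_i=\max\{0,\innp{x,u_i}-\eta_i\}/\norm{u_i}^2$.

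The purpose of this paper is \emph{to determine how long and how deeply nested a formula for $\Pro_C$ must be when its operations are differentiable or Lipschitz}. All constants and operations may depend on $C$ in any way. We prove four results.

\begin{enumerate}
\item[\textbf{R1:}] Let $G$ be in general position. Consider formulae made of differentiable functions of any number of variables and lexicographically smooth functions of at most $k$ variables, where $k\geq2$. The latter include all convex, piecewise $C^1$, and locally Lipschitz semialgebraic functions. By Theorem~\ref{thm:length}, such a formula for $\lambda_1$ has at least $k^{-1}e^{(m-1)/(8k)}$ operations of the second kind, even if it is only correct within a constant factor near one point of $\bigcap_iH_i$. On the other hand, $(m+1)2^m$ suffice.

\item[\textbf{R2:}] Let $G$ be in general position. Allow intermediate results to be reused, and allow differentiable functions, maxima, minima and all locally Lipschitz functions of two variables. By Theorem~\ref{thm:law}, the least size $N_d$ of a scheme that gives all multipliers with at most $d\geq2$ layers of nonsmooth operations satisfies
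\[
2^{m/(4d)-1}\leq N_d\leq c\,m^4\,2^{26m/d},
\]
where $c$ is an absolute constant.

\item[\textbf{R3:}] For almost every $G$, a formula for $\lambda_1$ made of affine operations, maxima, minima, absolute values and arbitrary case distinctions contains at least $2^{m-1}$ nonconstant affine functions of $x$ (Theorem~\ref{thm:exact}). The plain list of cases attains this number.

\item[\textbf{R4:}] If the nonorthogonal pairs of normals form a graph of treewidth $w$, and $G$ is otherwise generic, then for some multiplier the lower bounds in R1 and R2 hold with $w+1$ in place of $m$ (Theorem~\ref{thm:treewidth}).
\end{enumerate}

The lower bounds hold however close the normals are to being orthonormal. R1 and R2 do not cover discontinuous or non-Lipschitz operations, such as a square root evaluated at $0$. Some restriction of this kind is necessary (Remark~\ref{rem:necessary}). The operations in the upper bound of R2 may have very many pieces, so that bound shows the sharpness of the lower bound and is not a numerical method.

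The closest earlier lower bounds count the pieces of a function along a line. This is done by Telgarsky \cite{Telgarsky} for neural networks and by Mulmuley \cite{Mulmuley} for parallel arithmetic with branching, and it can be applied to the specially constructed quadratic programs with exponentially long solution paths in \cite{GJM,MairalYu}. Such a count cannot give R1 or R2: already $n$ nested absolute values can produce $2^n$ pieces, and one Lipschitz operation can produce any number. Amos and Kolter \cite{AmosKolter} showed that some solution maps of quadratic programs cannot be represented by two-layer networks. Vitushkin's theorem on Hilbert's thirteenth problem (see \cite{Vitushkin}) shows, nonconstructively, that some smooth functions are not superpositions of equally smooth functions of fewer variables. We know of no earlier exponential bound for an explicit function over a class of operations as large as that in R1. Sequential algorithms, which branch and store their results, pose a different question; see \cite{DHR} for projections and \cite{SPLP} for the recently announced strongly polynomial algorithms for linear programming.

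Our proof of R1 repeatedly takes the directional derivative of a formula along a well-chosen ray. Each derivative removes one halfspace from the problem and a fixed proportion of the nonlinearity from the formula. This adapts Subbotovskaya's shrinkage of Boolean formulae \cite{Subbotovskaya}, with Nesterov's lexicographic differentiation \cite{Nesterov} in place of fixing a variable. The count of leaves and chains is the one used in tree contraction \cite{MillerReif}. The layer-by-layer argument for R2 is similar in spirit to \cite{Nemirovski}.

Section~\ref{sec:aux} contains the tools. We prove R1 and R3 in Section~\ref{sec:length}, R2 in Section~\ref{sec:depth}, and R4 in Section~\ref{sec:sparse}.

On $\R^n$, the symbol $\norm{\cdot}$ denotes the maximum norm, $(e_i)$ is the standard basis, $\mathbf 1_S:=\sum_{i\in S}e_i$, and $y^{\pm}:=\max\{\pm y,0\}$ coordinatewise. The submatrix of $G$ with rows in $A$ and columns in $B$ is $G_{AB}$. Differentiable means Fr\'echet differentiable, and homogeneous means positively homogeneous of degree one. We write $\varphi'(p;z)$ for the one-sided directional derivative. A \emph{tangent} of $F$ at $p$ is a pointwise limit of the functions $(F(p+\varepsilon\,\cdot)-F(p))/\varepsilon$ along some sequence $\varepsilon\downarrow0$.

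\section{Auxiliary results}\label{sec:aux}

\subsection*{Multipliers and rays}

The \emph{residual} of $x\in\mathcal H$ is $r:=(\innp{x,u_i}-\eta_i)_{i\in I}$. For $\bar x\in\bigcap_iH_i$ and $r\in\R^m$, the point
\begin{equation}\label{eq:section}
x(r):=\bar x+\sum_{i\in I}(G^{-1}r)_iu_i
\end{equation}
has residual $r$. We call the $2m$ vectors $v_i^+:=Ge_i$ and $v_i^-:=-e_i$ the \emph{rays}, and define
\[
\Phi(y):=Gy^+-y^-=\sum_{i\in I}\big(y_i^+v_i^++y_i^-v_i^-\big).
\]
For $S\subseteq I$, let $M_S$ be the matrix whose $i$th column is $Ge_i$ if $i\in S$ and $e_i$ otherwise. Put
\[
\delta_S(z):=\max\big(\{0\}\cup\{-z_i:i\in S\}\cup\{z_i:i\notin S\}\big).
\]
The matrix $M_S$ is invertible, and $\Phi=M_S$ on the orthant $\{\delta_S=0\}$. The first part of the next lemma is standard.

\begin{lemma}\label{lem:Phi}
\begin{enumerate}
\item $\Phi$ is a bijection, and $\Phi$ and $\Phi^{-1}$ have a common Lipschitz constant $\kappa\geq1$. A point with residual $r$ has the multipliers $\lambda(r)=(\Phi^{-1}(r))^+$.
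\item $\norm{M_S^{\pm1}}\leq\kappa$ and $\norm{\Phi(z)-M_Sz}\leq2\kappa\,\delta_S(z)$ for all $S$ and $z$.
\item For every $i\in I$,
\begin{equation}\label{eq:maxmin}
\lambda_i(r)=\max\Big(\{0\}\cup\big\{(M_S^{-1}r)_i-2\kappa^2\delta_S(M_S^{-1}r):S\subseteq I\big\}\Big).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(i): By the Karush--Kuhn--Tucker conditions and linear independence, $\Pro_Cx=x-\sum_i\lambda_iu_i$ if and only if
\begin{equation}\label{eq:KKT}
\lambda\geq0,\qquad s:=G\lambda-r\geq0,\qquad(\forall i\in I)\ \lambda_is_i=0.
\end{equation}
The substitution $y=\lambda-s$ matches the solutions of \eqref{eq:KKT} with those of $\Phi(y)=r$. Hence $\Phi$ is bijective. Both $\Phi$ and $\Phi^{-1}$ are linear on each of finitely many closed convex cones covering $\R^m$, so they are Lipschitz.

(ii): The matrices $M_S^{\pm1}$ agree with $\Phi^{\pm1}$ on open sets, which gives the first bound. Let $\tilde z$ consist of the coordinates of $z$ whose signs disagree with $S$, the others being set to zero. Then $\Phi(z)-M_Sz=\Phi(\tilde z)-M_S\tilde z$ and $\norm{\tilde z}=\delta_S(z)$.

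(iii): Let $y:=\Phi^{-1}(r)$ and $z:=M_S^{-1}r$. By (ii), $\norm{z-y}\leq\kappa\norm{\Phi(z)-r}\leq2\kappa^2\delta_S(z)$. So $z_i-2\kappa^2\delta_S(z)\leq y_i$, with equality for $S=\{l:y_l>0\}$.
\end{proof}

From now on the multipliers are regarded as functions of $r$. By \eqref{eq:section}, a formula in $x$ that is valid near $\bar x$ yields a formula in $r$ that is valid near $0$. We say that $F$ is \emph{comparable to $\lambda_1$} if there are constants $0<\alpha\leq\beta$ such that
\[
\alpha\lambda_1\leq F\leq\beta\lambda_1\quad\text{on a neighbourhood of }0\in\R^m.
\]

\begin{remark}\label{rem:examples}
\begin{enumerate}
\item The Cauchy matrix $Q:=(1/(i+j))_{i,j\in I}$ has no zero minor. Hence every minor of $\Id-\varepsilon Q$ is a nonzero polynomial in $\varepsilon$. So, for all small $\varepsilon>0$, this is a Gram matrix in general position, of nearly orthonormal vectors with pairwise obtuse angles. It also follows that general position fails only on a proper algebraic set of symmetric matrices.
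\item Additional halfspaces with $\bar x$ in their interiors do not change the projector near $\bar x$. Hyperplanes can be added as well. If they intersect in an affine subspace $A$ parallel to the linear subspace $L$, and the vectors $\Pro_Lu_i$ are linearly independent, then $\Pro_{A\cap C}x=\Pro_Ax-\sum_i\lambda_i\Pro_Lu_i$. Here $\lambda$ is formed from the Gram matrix of the $\Pro_Lu_i$ and the residual of $\Pro_Ax$, and our results apply with that Gram matrix.
\end{enumerate}
\end{remark}

\begin{definition}\label{def:critical}
A set $E$ of rays is \emph{admissible} if it contains neither of $v_1^\pm$, and at most one of $v_i^\pm$ for each $i\geq2$. An index $i\in I$ is \emph{free} if neither of $v_i^\pm$ lies in $E$. The \emph{candidates} for $E$ are the rays $v_i^\pm$ with $i\geq2$ free. A function $F:\R^m\to\R$ is \emph{$E$-critical} if, for some $0<\alpha\leq\beta$,
\[
\alpha y_1^+\leq F(v+\Phi(y))\leq\beta y_1^+
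\]
for all $v\in\spn E$ and all $y$ supported on the free indices.
\end{definition}

\begin{lemma}\label{lem:critical}
Let $G$ be in general position and let $E$ be admissible.
\begin{enumerate}
\item A proper linear subspace of $\R^m$ that contains $E$ contains at most half of the candidates.
\item No $E$-critical function is linear.
\item If $F$ is comparable to $\lambda_1$, then every tangent of $F$ at $0$ is $\varnothing$-critical.
\item Let $F$ be $E$-critical, let $E'\supseteq E$ be admissible, and let $p\in\spn E+\sum_{v\in E'\smallsetminus E}\R_{++}v$. Then every tangent of $F$ at $p$ is $E'$-critical.
\end{enumerate}
\end{lemma}

\begin{proof}
Up to sign, the maximal minors of $(G,-\Id)$ are $1$ and the minors of $G$. So any $m$ of the rays form a basis.

(i): The subspace contains at most $m-1$ rays, hence at most $m-1-|E|$ of the $2(m-1-|E|)$ candidates.

(ii): An $E$-critical function vanishes on the basis $E\cup\{v_i^-:i\text{ free}\}$ and is positive at $v_1^+$.

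(iii): This holds because $F(0)=0$, $\lambda_1$ is homogeneous, and $\lambda_1(\Phi(y))=y_1^+$.

(iv): Let $v\in\spn E'$, and let $y$ be supported on the indices that are free for $E'$. For small $\varepsilon\geq0$, the rays in $E'\smallsetminus E$ have positive coefficients in $p+\varepsilon v$. Hence $p+\varepsilon(v+\Phi(y))\in\spn E+\Phi(y')$, where $y'$ is supported on the indices that are free for $E$ and $y_1'=\varepsilon y_1$. Therefore $F(p)=0$ and
\[
\alpha\varepsilon y_1^+\leq F\big(p+\varepsilon(v+\Phi(y))\big)\leq\beta\varepsilon y_1^+.
\]
Divide by $\varepsilon$ and pass to the limit.
\end{proof}

\subsection*{Lexicographically smooth maps}

\begin{definition}{\rm\cite{Nesterov}}
A locally Lipschitz map $\varphi$ from an open subset of $\R^n$ to $\R^q$ is \emph{lexicographically smooth} if, for every $p$ in its domain and all $w_1,w_2,\ldots\in\R^n$, the maps
\[
\varphi^{(0)}:=\varphi'(p;\cdot),\qquad\varphi^{(j)}:=(\varphi^{(j-1)})'(w_j;\cdot)\quad(j\geq1)
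\]
exist. We denote by $\mathcal L$ the class of everywhere defined, homogeneous, lexicographically smooth maps.
\end{definition}

Convex functions and $C^1$ maps are lexicographically smooth \cite{Nesterov}, and so are piecewise $C^1$ maps \cite{KhanBarton}. The same holds for locally Lipschitz semialgebraic maps, since their directional derivatives exist and are again Lipschitz and semialgebraic. If $\varphi$ is lexicographically smooth, then $\varphi'(p;\cdot)\in\mathcal L$. If, in addition, $h$ is directionally differentiable, then the Lipschitz property gives the chain rule
\[
(\varphi\circ h)'(p;z)=\varphi'\big(h(p);h'(p;z)\big).
\]
In particular, $\mathcal L$ is closed under composition. The chain rule also holds for differentiable $\varphi$.

For $\varphi\in\mathcal L$ defined on $\R^n$, set
\[
\lin\varphi:=\{w:(\forall z\in\R^n)(\forall t\in\R)\ \varphi(z+tw)=\varphi(z)+t\varphi(w)\},\qquad\rk\varphi:=n-\dim\lin\varphi.
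\]
The set $\lin\varphi$ is a linear subspace on which $\varphi$ is linear. We call $\rk\varphi$ the \emph{rank} of $\varphi$. It is zero exactly when $\varphi$ is linear. The next observation goes back to \cite{Nesterov}.

\begin{lemma}\label{lem:lin}
Let $\varphi\in\mathcal L$ and $\tilde\varphi:=\varphi'(p;\cdot)$. Then $\lin\tilde\varphi\supseteq\lin\varphi+\R p$, and $\tilde\varphi=\varphi$ on $\lin\varphi\cup\{p\}$.
\end{lemma}

\begin{proof}
For $w\in\lin\varphi$ and small $\varepsilon\geq0$,
\[
\varphi(p+\varepsilon(z+tw))=\varphi(p+\varepsilon z)+\varepsilon t\varphi(w),\qquad
\varphi(p+\varepsilon(z+tp))=(1+\varepsilon t)\,\varphi\Big(p+\frac{\varepsilon}{1+\varepsilon t}z\Big).
\]
Differentiating at $\varepsilon=0$ gives $\tilde\varphi(z+tw)=\tilde\varphi(z)+t\varphi(w)$, both for $w\in\lin\varphi$ and for $w=p$. The choice $z=0$, $t=1$ shows that $\tilde\varphi(w)=\varphi(w)$, and both claims follow.
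\end{proof}

\section{The length of formulae}\label{sec:length}

In this section $k\geq2$ is an integer.

\begin{definition}\label{def:formula}
A \emph{$k$-formula} is a finite rooted tree. Each leaf carries a real affine function of $r\in\R^m$. Each other node carries an operation, which is applied to the values of its children. Every operation has an open domain and at most $k$ real outputs, and is of one of two types:
\begin{enumerate}
\item[(a)] a differentiable map of any number of real arguments;
\item[(b)] a lexicographically smooth map of at most $k$ real arguments.
\end{enumerate}
The \emph{value} of the formula is that of its root, which must be a real function defined near $0$. The \emph{length} is the number of nodes of type (b).
\end{definition}

A maximum, minimum or Euclidean norm of $n$ numbers costs $n-1$ nodes of type (b).

\subsection*{Homogeneous trees}

Derivatives of formulae are easier to handle in the following form. A \emph{homogeneous tree} is a finite rooted tree in which each node $g$ carries a map $\varphi_g\in\mathcal L$ with at most $k$ outputs and with $\rk\varphi_g\leq k$. If $g$ has the children $h_1,\ldots,h_a$, where $a\geq0$, then its argument and its value are
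\[
A_g(r):=(r,F_{h_1}(r),\ldots,F_{h_a}(r))\quad\text{and}\quad F_g(r):=\varphi_g(A_g(r)).
\]
The value of the tree is that of its root, and its \emph{total rank} is $\sum_g\rk\varphi_g$. The tree is \emph{flat along} a set $E\subseteq\R^m$ if $A_g(v)\in\lin\varphi_g$ for all nodes $g$ and all $v\in E$.

\begin{lemma}\label{lem:diff}
Let a homogeneous tree with value $F$ be flat along $E$, and let $v\in\R^m$. Replace each $\varphi_g$ by $\varphi_g'(A_g(v);\cdot)$. The new tree has the value $F'(v;\cdot)$ and is flat along $E\cup\{v\}$. No rank increases, and the rank of $g$ decreases if $A_g(v)\notin\lin\varphi_g$.
\end{lemma}

\begin{proof}
The chain rule gives the value. By Lemma~\ref{lem:lin} and induction from the leaves, every node keeps its argument and its value at each point of $E\cup\{v\}$. The remaining claims follow from the inclusion in Lemma~\ref{lem:lin}.
\end{proof}

Let $h$ be a child of $g$. To \emph{contract} the edge $gh$ is to replace both nodes by a single node carrying
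\[
\chi(r,t,t'):=\varphi_g(r,\varphi_h(r,t),t'),
\]
where $t$ stands for the values of the children of $h$, and $t'$ for those of the other children of $g$. Put
\begin{equation}\label{eq:Lambda}
\Lambda_{gh}:=\{(r,t,t'):(r,t)\in\lin\varphi_h\ \text{ and }\ (r,\varphi_h(r,t),t')\in\lin\varphi_g\}.
\end{equation}

\begin{lemma}\label{lem:contract}
The set $\Lambda_{gh}$ is a linear subspace of $\lin\chi$, and
\[
\rk\chi\leq\operatorname{codim}\Lambda_{gh}\leq\rk\varphi_g+\rk\varphi_h.
\]
If $\rk\chi\leq k$, then contraction yields a homogeneous tree with the same value and no larger total rank, and it preserves flatness along any set.
\end{lemma}

\begin{proof}
The first condition in \eqref{eq:Lambda} defines a subspace of codimension $\rk\varphi_h$. On this subspace the map $(r,t,t')\mapsto(r,\varphi_h(r,t),t')$ is linear, so the second condition imposes at most $\rk\varphi_g$ further linear equations. For $w\in\Lambda_{gh}$, the two conditions, used in turn, give $\chi(z+\tau w)=\chi(z)+\tau\chi(w)$ for all $z$ and $\tau$. Finally, if the old tree is flat along $\{v\}$, then the argument of the new node at $v$ belongs to $\Lambda_{gh}$.
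\end{proof}

\subsection*{The exponential bound}

\begin{proposition}\label{prop:shrink}
Let $G$ be in general position, and let $E$ be admissible with $|E|<m-1$. Suppose that a homogeneous tree of total rank $R$ is flat along $E$ and has an $E$-critical value. Then, for some candidate $v$, there is a homogeneous tree of total rank at most $(1-\frac1{8k})R$ that is flat along $E\cup\{v\}$ and has an $(E\cup\{v\})$-critical value.
\end{proposition}

\begin{proof}
\textbf{Step 1:} Contract edges for as long as this can be done with a new node of rank at most $k$. By Lemma~\ref{lem:contract}, we may thus assume that
\begin{equation}\label{eq:reduced}
\operatorname{codim}\Lambda_{gh}\geq k+1\quad\text{for every edge }gh.
\end{equation}
Every node now has positive rank. For a node on an edge, this follows from \eqref{eq:reduced} and Lemma~\ref{lem:contract}. For a tree with a single node, it follows from Lemma~\ref{lem:critical}(ii).

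\textbf{Step 2:} Let the tree have $n$ nodes, so that $n\geq R/k$. Let $n_0$, $n_1$ and $n_2$ count the nodes with no child, one child and at least two children, respectively. Then $n_2\leq n_0$. The nodes with one child form at most $n_0+n_2$ maximal chains, since each chain ends immediately above a different node of another kind. Divide each chain into consecutive pairs, leaving out at most one node. If this gives $p$ pairs, then $n_1\leq2p+n_0+n_2$, and hence $n\leq4n_0+2p$. Call each of these pairs, and each childless node, a \emph{group}. The groups are disjoint, and their number is $n_0+p\geq n/4$.

\textbf{Step 3:} We attach to each group a proper subspace $U$ of $\R^m$ that contains $E$ and has the following property: differentiating at any $v\notin U$, as in Lemma~\ref{lem:diff}, lowers the rank of a node in the group.

For a childless node $g$, we have $A_g(v)=v$, and we take $U:=\lin\varphi_g$. It is proper by Step~1 and contains $E$ by flatness.

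Consider a pair, consisting of $g$ and its only child $h$. Since $h$ also has only one child, $\Lambda_{gh}\subseteq\R^m\times\R^q$ with $q\leq k$. By \eqref{eq:reduced}, $\dim\Lambda_{gh}\leq m-1$. So the image $U$ of $\Lambda_{gh}$ in the factor $\R^m$ is a proper subspace. If both $A_h(v)\in\lin\varphi_h$ and $A_g(v)\in\lin\varphi_g$, then $A_h(v)\in\Lambda_{gh}$, and so $v\in U$. This shows that $E\subseteq U$, and that $g$ or $h$ loses rank whenever $v\notin U$.

\textbf{Step 4:} By Lemma~\ref{lem:critical}(i), each group loses rank for at least half of the candidates. By averaging, there is a candidate $v$ for which at least half of the groups lose rank. Differentiating at $v$ lowers the total rank by at least $n/8\geq R/(8k)$. Lemmas~\ref{lem:diff} and~\ref{lem:critical}(iv) give the other properties.
\end{proof}

\begin{theorem}\label{thm:length}
Let $G$ be in general position. Every $k$-formula whose value is comparable to $\lambda_1$ has length at least
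\[
\frac1k\exp\Big(\frac{m-1}{8k}\Big).
\]
On the other hand, $\lambda_1$ is the value of a $2$-formula of length $(m+1)2^m$.
\end{theorem}

\begin{proof}
Consider a $k$-formula of length $n$ whose value $F$ is comparable to $\lambda_1$. Replace each leaf by its linear part, and each operation by its directional derivative at the argument it receives when $r=0$. Regard each of these derivatives as having $r$ as a further, unused argument. Leaves and nodes of type (a) now have rank $0$, and nodes of type (b) have rank at most $k$. So we have a homogeneous tree of total rank at most $kn$. Its value $F'(0;\cdot)$ is $\varnothing$-critical by Lemma~\ref{lem:critical}(iii).

Apply Proposition~\ref{prop:shrink} $m-1$ times. By Lemma~\ref{lem:critical}(ii), the value of the last tree is not linear, so its total rank is at least $1$. Hence
\[
1\leq\Big(1-\frac1{8k}\Big)^{m-1}kn\leq kn\exp\Big(-\frac{m-1}{8k}\Big).
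\]
For the upper bound, note that \eqref{eq:maxmin} is a maximum of $0$ and of $2^m$ terms, each of which is a minimum of $m+1$ linear functions.
\end{proof}

\begin{remark}
Theorem~\ref{thm:length} also restricts computations with little memory. Suppose that a fixed sequence of instructions acts on $k$ real registers. Each instruction applies either a differentiable map to the registers and $r$, or a lexicographically smooth map to the registers. This is a $k$-formula. So, in general position, computing $\lambda_1$ with polynomially many such instructions requires $\Omega(m/\log m)$ registers.
\end{remark}

\subsection*{An exact count}

For the most common operations and almost every $G$, we can count exactly. Here all nodes are real-valued. A \emph{case distinction} is a node that returns the value of one of its children, selected by an arbitrary rule depending on $r$. The rule is not counted. Dimension over $\mathbb Q$ was used for lower bounds in \cite{ShoupSmolensky}.

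\begin{theorem}\label{thm:exact}
Consider formulae with affine leaves whose operations are all taken from one of the following two lists:
\begin{enumerate}
\item[\rm(A)] affine functions, maxima, minima, absolute values and case distinctions;
\item[\rm(B)] differentiable functions, maxima, minima and absolute values.
\end{enumerate}
For Lebesgue almost every positive definite $G$, every such formula that equals $\lambda_1$ near $0$ has at least $2^{m-1}$ nonconstant leaves. This number suffices with list {\rm(A)} for every $G$, and with list {\rm(B)} if $\innp{u_i,u_j}\leq0$ for all $i\neq j$.
\end{theorem}

\begin{proof}
Differentiation at $0$ turns a formula of kind (B) into one of kind (A), without adding nonconstant leaves. So consider a formula of kind (A) with $n$ nonconstant leaves. Let $\mu_l$ be the coefficient of $r_1$ in the $l$th of them, multiplied by the coefficients of the affine operations along its path to the root. By induction on the tree, the formula agrees at each point with one of finitely many affine functions, in each of which the coefficient of $r_1$ has the form $\sum_l\epsilon_l\mu_l$ with $\epsilon_l\in\{-1,0,1\}$.

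For $S\ni1$, we have $\lambda_1(r)=(G_{SS}^{-1}r_S)_1$ on an open cone. So this linear function is one of those finitely many. Consequently, the $2^{m-1}$ numbers
\[
f_S(G):=(G_{SS}^{-1})_{11}=\frac{\det G_{S\smallsetminus\{1\},S\smallsetminus\{1\}}}{\det G_{SS}}\qquad(1\in S\subseteq I)
\]
lie in the span of $\mu_1,\ldots,\mu_n$ over $\mathbb Q$.

Fix $S\ni1$ and choose $a\in\R^m$ with $a_i^2=2^i/\sum_{l\in S}2^l$. The principal minor of $\Id-aa^{\intercal}$ indexed by $T$ is $1-\sum_{i\in T}a_i^2$, which vanishes only for $T=S$. Near this matrix, $f_S$ is unbounded and every other $f_T$ is bounded. Hence the $f_S$ are linearly independent rational functions on the symmetric matrices. Each of their countably many nontrivial combinations over $\mathbb Q$ vanishes only on a null set. So $n\geq2^{m-1}$ for almost every $G$.

With list (A), one case distinction among $0$ and the functions $(G_{SS}^{-1}r_S)_1$ attains the bound. Now suppose that the off-diagonal entries of $G$ are nonpositive. Then each $G_{SS}$ is a Stieltjes matrix, so its inverse is entrywise nonnegative. If $\xi\geq0$ and $G\xi\geq r$, then $r_S\leq G_{SS}\xi_S$, and hence
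\begin{equation}\label{eq:least}
G_{SS}^{-1}r_S\leq\xi_S.
\end{equation}
This applies to $\xi=\lambda(r)$, with equality when $S$ is its support. Therefore $\lambda_1(r)=\max(\{0\}\cup\{(G_{SS}^{-1}r_S)_1:S\ni1\})$.
\end{proof}

\begin{remark}
If the off-diagonal entries of $G$ are nonpositive, then \eqref{eq:least} also gives $\lambda_1(r)=\min\{\xi_1:\xi\geq0,\ G\xi\geq r\}$. Thus, for the matrices in Remark~\ref{rem:examples}(i), Theorem~\ref{thm:length} and Theorem~\ref{thm:depth} below apply to the optimal value of a linear program as a function of its right-hand side.
\end{remark}

\section{Schemes of bounded depth}\label{sec:depth}

We now allow an intermediate value to be used any number of times.

\begin{definition}
A \emph{$k$-scheme} is a finite acyclic directed graph. Its sources carry affine functions of $r$. Each other node applies to the values of its predecessors a real function with open domain, of one of three types:
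\begin{enumerate}
\item[(a)] a differentiable function of any number of arguments;
\item[(b)] a maximum or a minimum of any number of arguments;
\item[(c)] a locally Lipschitz function of at most $k$ arguments.
\end{enumerate}
The scheme \emph{computes} the functions that occur as values of its nodes. Its \emph{size} is the number of nodes. The \emph{level} of a node is the largest number of nodes of types (b) and (c) on a path ending at it, and the \emph{depth} is the largest level.
\end{definition}

For example, $d$ rounds of simultaneous projections onto halfspaces, with arbitrary affine maps between the rounds, form a scheme of depth $d$. Nodes of type (c) also permit projections onto intersections of $k$ halfspaces with linearly independent normals.

\subsection*{The lower bound}

Lexicographic smoothness is not needed here.

\begin{theorem}\label{thm:depth}
Let $G$ be in general position and let $d\geq1$. If a $k$-scheme of size $N$ and depth at most $d$, defined near $0$, computes a function comparable to $\lambda_1$, then
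\[
N\geq2^{m/((k+2)d)-1}.
\]
\end{theorem}

\begin{proof}
Put $t:=\lfloor\log_2N\rfloor+1$, so that $N<2^t\leq2N$. Suppose that the bound fails. Then $(k+2)dt\leq m-1$.

\textbf{Step 1:} We define a \emph{tangent scheme} at a point $p$. If an operation $\varphi$ receives the argument $a$ at $p$, replace it by $(\varphi(a+\varepsilon\,\cdot)-\varphi(a))/\varepsilon$, and treat the sources likewise. A node with value $F$ then has the value $(F(p+\varepsilon\,\cdot)-F(p))/\varepsilon$. By the Arzel\`a--Ascoli theorem, all of the rescaled operations converge locally uniformly along some sequence $\varepsilon\downarrow0$. The limit is linear for type (a), a maximum or minimum of some of the arguments for type (b), and globally Lipschitz for type (c). In the limit scheme each node computes a tangent at $p$ of its former value. In particular, a value that was differentiable at $p$ becomes linear. We keep the original types and levels of the nodes.

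\textbf{Step 2:} Let $E$ be admissible with $|E|+s\leq m-1$, and let fewer than $2^s$ nonzero linear functionals be given. Then we can add at most $s$ rays to $E$, keeping it admissible, so that none of the functionals vanishes identically on $\spn E$. Indeed, by Lemma~\ref{lem:critical}(i) and averaging, adding a suitable candidate at least halves the number of functionals that vanish on $E$.

\textbf{Step 3:} We claim that, for $j=0,\ldots,d$, there are an admissible $E$ with $|E|\leq(k+2)jt$ and an iterated tangent scheme whose output is $E$-critical and whose nodes of level at most $j$ all have linear values. For $j=d$, this contradicts Lemma~\ref{lem:critical}(ii).

For $j=0$, take a tangent scheme at $0$ and use Lemma~\ref{lem:critical}(iii). From then on, all operations of type (a) are linear. Assume the claim for some $j<d$. The nodes of types (b) and (c) on level $j+1$ have linear arguments.

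A node of type (c) on that level has the value $\varphi\circ L$, where $L$ is linear and $\dim\ran L\leq k$. If $L(\spn E)\neq\ran L$, choose a linear functional $\ell$ such that $\ell\circ L$ is nonzero and vanishes on $E$. Apply Step~2, with $s=t$, to these at most $N$ functionals. This raises $\dim L(\spn E)$ for each such node. After $k$ repetitions, $L(\spn E)=\ran L$ for all of them. Next apply Step~2, with $s=2t$, to the nonzero differences of two arguments of the nodes of type (b) on that level. There are at most $N^2$ such differences. Call the resulting set $E'$, and let $E$ again denote the set we started with. We have added at most $(k+2)t$ rays.

The value of each of these nodes is differentiable at almost every $p\in\spn E'$. For type (b), no two distinct linear arguments agree at such a point. For type (c), Rademacher's theorem shows that the restriction of $\varphi$ to $\ran L$ is differentiable almost everywhere, and $L$ maps $\spn E'$ onto $\ran L$. Choose a common point of differentiability $p$ in $\spn E+\sum_{v\in E'\smallsetminus E}\R_{++}v$, which is open in $\spn E'$. In a tangent scheme at $p$, all nodes of level at most $j+1$ have linear values, and the output is $E'$-critical by Lemma~\ref{lem:critical}(iv).
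\end{proof}

\subsection*{The upper bound}

General position is not assumed in this subsection. We use two known facts.

\begin{fact}{\rm\cite{Kolmogorov}}\label{fact:Kolmogorov}
Every continuous real function on a compact cube in $\R^m$ can be written as $w\mapsto\sum_{q=0}^{2m}\chi_q\big(\sum_{p=1}^m\psi_{pq}(w_p)\big)$ with continuous functions $\chi_q$ and $\psi_{pq}$ of one variable.
\end{fact}

\begin{fact}{\rm(See \cite{KleitmanSpencer}.)}\label{fact:universal}
For $1\leq b\leq m$, there is a set $\mathcal U\subseteq\{0,1\}^m$ with $|\mathcal U|\leq2m\,2^b$ such that every assignment of zeros and ones to at most $b$ coordinates is matched by a member of $\mathcal U$.
\end{fact}

Indeed, $2m\,2^b$ independent uniform vectors miss some assignment with probability at most $3^me^{-2m}<1$. Fact~\ref{fact:Kolmogorov} was used in \cite{MaiorovPinkus} to approximate arbitrarily well with a fixed number of nodes, and we use it in the same way.

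Call $\psi:\R\to\R$ a \emph{profile} if it is continuous, piecewise polynomial with finitely many pieces, and constant on its unbounded pieces. Define
\[
\widehat\psi(t,\rho):=\rho\,\psi(t/\rho)\ \text{ if }\rho>0,\qquad\widehat\psi(t,\rho):=0\ \text{ if }\rho\leq0.
\]
This function is continuous and semialgebraic. For $\rho>0$, its partial derivatives are $\psi'(s)$ and $\psi(s)-s\psi'(s)$ with $s=t/\rho$, and these are bounded. So $\widehat\psi$ is Lipschitz on $\R^2$.

Given $r$, write $y:=\Phi^{-1}(r)$. For $z\in\R^m$, put $\rho(z):=\kappa\norm{r-\Phi(z)}$, so that
\begin{equation}\label{eq:rho}
\norm{z-y}\leq\rho(z)\leq\kappa^2\norm{z-y}.
\end{equation}
Let $c(z)$ be obtained by clipping each coordinate of $z$ to $[-\rho(z),\rho(z)]$, and put $w(z):=r-\Phi(z)+\Phi(c(z))$. From $z$ and $r$, one computes $\rho(z)$ in two levels and $c(z)^\pm$ in a third, and hence also $w(z)$, with $O(m)$ nodes.

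\begin{lemma}\label{lem:clip}
Let $\tilde y:=y-z+c(z)$. Then $\Phi(\tilde y)=w(z)$, $\norm{w(z)}\leq2\kappa\rho(z)$, and each $\tilde y_i$ lies between $0$ and $y_i$.
\end{lemma}

\begin{proof}
Write $\rho:=\rho(z)$ and $c:=c(z)$. If $|z_i|\leq\rho$, then $c_i=z_i$ and $\tilde y_i=y_i$. If $z_i>\rho$, then \eqref{eq:rho} gives $0\leq\tilde y_i=y_i-(z_i-\rho)\leq y_i$, so $y_i$, $z_i$, $c_i$ and $\tilde y_i$ are all nonnegative. The case $z_i<-\rho$ is symmetric. In each case $\tilde y_i^\pm=y_i^\pm-z_i^\pm+c_i^\pm$, which gives $\Phi(\tilde y)=w(z)$. Finally, $\norm{\tilde y}\leq2\rho$.
\end{proof}

Let $a_1\geq\cdots\geq a_m$ be the numbers $|y_i|$ in decreasing order, and let $a_j:=0$ for $j>m$. Set $K:=4\kappa^6$.

\begin{proposition}\label{prop:stage}
Let $1\leq b\leq m$. There is a $2$-scheme with inputs $(r,z)$, depth at most $13$ and size $O(m^32^b)$ that computes a vector $z''$ such that, for all $r$, $z$ and $j\geq0$,
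\[
\rho(z)\leq Ka_{j+1}\quad\Longrightarrow\quad\rho(z'')\leq Ka_{j+b+1}.
\]
Its operations are affine functions, maxima and functions $\widehat\psi$ for profiles $\psi$. The constant in the size bound is absolute.
\end{proposition}

\begin{proof}
\textbf{Step 1:} We reduce the error by a constant factor. Apply Fact~\ref{fact:Kolmogorov} to each coordinate of $\Phi^{-1}$ on $[-2\kappa,2\kappa]^m$, and approximate the functions of one variable uniformly by piecewise affine profiles. This gives a map $\Psi$ with $\norm{\Psi-\Phi^{-1}}\leq(4\kappa^2K)^{-1}$ on that cube. Put
\[
z':=z-c(z)+\rho(z)\,\Psi\big(w(z)/\rho(z)\big),
\]
where the last term is $0$ if $\rho(z)=0$. Each coordinate of that term has the form $\sum_q\widehat\chi_q\big(\sum_p\widehat\psi_{pq}(w_p,\rho),\rho\big)$, with $w=w(z)$ and $\rho=\rho(z)$. So $z'$ takes five levels and $O(m^3)$ nodes. Assume that $\rho(z)\leq Ka_{j+1}$. By Lemma~\ref{lem:clip} and homogeneity, $\norm{z'-y}\leq\rho(z)/(4\kappa^2K)$. Hence, by \eqref{eq:rho},
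\begin{equation}\label{eq:sharp}
\rho':=\rho(z')\leq a_{j+1}/4.
\end{equation}

\textbf{Step 2:} We guess $b$ further signs. Let $\theta_0$ be the piecewise affine profile that rises from $0$ to $1$ on $[2,3]$, and let $\theta_1$ be the one that rises from $0$ to $1$ on $[-3,-2]$. For $i,l\in I$, choose a profile $\tau_{il}$ with $\tau_{il}(\sum_{p\in S}2^p)=(M_S^{-1})_{il}$ for all $S\subseteq I$. Let $\omega(s):=\min\{s^2,9\kappa^2\}$. For each $\gamma$ in the set $\mathcal U$ of Fact~\ref{fact:universal}, compute
\begin{align*}
\alpha_{il}&: =\widehat\tau_{il}\Big(\sum_{p\in I}2^p\,\widehat\theta_{\gamma_p}(z_p',\rho'),\ \rho'\Big),\\
z_i^\gamma&:=z_i'-c(z')_i+\frac14\sum_{l\in I}\Big(\widehat\omega\big(\alpha_{il}+w(z')_l,\rho'\big)-\widehat\omega\big(\alpha_{il}-w(z')_l,\rho'\big)\Big).
\end{align*}
This takes five more levels, and $O(m^2)$ nodes for each $\gamma$. Let $Z$ be the list consisting of $z'$ and all $z^\gamma$. We claim that
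\begin{equation}\label{eq:best}
\min_{\zeta\in Z}\rho(\zeta)\leq2\kappa^4a_{j+b+1}.
\end{equation}

This is clear if $\rho'\leq a_{j+b+1}$, so assume that $\rho'>a_{j+b+1}$. Order the indices by decreasing $|y_i|$. Choose $\gamma\in\mathcal U$ such that, in the positions $j+1,\ldots,\min\{j+b,m\}$, we have $\gamma_i=1$ exactly when $y_i>0$. Put $t_i:=\theta_{\gamma_i}(z_i'/\rho')$, and recall that $|z_i'-y_i|\leq\rho'$. There are three cases.
\begin{itemize}
\item In the first $j$ positions, $|y_i|\geq4\rho'$ by \eqref{eq:sharp}. So $|z_i'|\geq3\rho'$, and $z_i'$ has the sign of $y_i$. Hence $t_i=1$ if $y_i>0$, and $t_i=0$ otherwise.
\item In the next $b$ positions, $y_i>0$ implies $z_i'\geq-\rho'$ and $t_i=1$, while $y_i\leq0$ implies $z_i'\leq\rho'$ and $t_i=0$.
\item In the remaining positions, $|z_i'|\leq a_{j+b+1}+\rho'<2\rho'$, so $t_i=\gamma_i$.
\end{itemize}
Thus $t=\mathbf 1_S$ for a set $S$ with $\delta_S(y)\leq a_{j+b+1}$. It follows that $\alpha_{il}=\rho'(M_S^{-1})_{il}$ and $|\alpha_{il}\pm w(z')_l|\leq3\kappa\rho'$. Expanding the squares gives
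\[
z^\gamma=z'-c(z')+M_S^{-1}w(z').
\]
Let $\tilde y:=y-z'+c(z')$. By Lemma~\ref{lem:clip}, $\delta_S(\tilde y)\leq\delta_S(y)$ and $z^\gamma-y=M_S^{-1}(\Phi(\tilde y)-M_S\tilde y)$. So Lemma~\ref{lem:Phi}(ii) gives $\norm{z^\gamma-y}\leq2\kappa^2a_{j+b+1}$, and \eqref{eq:best} follows from \eqref{eq:rho}.

\textbf{Step 3:} We combine the guesses by setting
\[
z_i'':=\max_{\zeta\in Z}\big(\zeta_i-\rho(\zeta)\big),
\]
which takes three more levels. By \eqref{eq:rho}, $y_i-2\rho(\zeta)\leq\zeta_i-\rho(\zeta)\leq y_i$ for every $\zeta$. Hence \eqref{eq:best} gives $\norm{z''-y}\leq4\kappa^4a_{j+b+1}$, and so $\rho(z'')\leq Ka_{j+b+1}$.
\end{proof}

Putting the two subsections together gives the main result of this section.

\begin{theorem}\label{thm:law}
For $d\geq2$, let $N_d$ be the least size of a $2$-scheme of depth at most $d$ that computes $\lambda_1,\ldots,\lambda_m$ on $\R^m$.
\begin{enumerate}
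\item $N_d\leq c\,m^42^{26m/d}$ for an absolute constant $c$. Affine functions, maxima, minima and Lipschitz semialgebraic functions of two variables suffice for this bound.
\item If $G$ is in general position, then $N_d\geq2^{m/(4d)-1}$.
\end{enumerate}
Consequently, in general position, size polynomial in $m$ is possible if and only if $d=\Omega(m/\log m)$.
\end{theorem}

\begin{proof}
(i): For $d<13$, use \eqref{eq:maxmin}, which has depth $2$ and total size $O(m^22^m)$. For $d\geq13$, let $b:=\lceil m/\lfloor d/13\rfloor\rceil$, so that $b\leq26m/d+1$. The vector $z=0$ satisfies $\rho(z)\leq Ka_1$. Starting from it, apply Proposition~\ref{prop:stage} $\lceil m/b\rceil$ times. This number is at most $\min\{m,\lfloor d/13\rfloor\}$. Since $a_j=0$ for $j>m$, the last vector is exactly $y$. Including $0$ in each of the last maxima gives $\lambda=y^+$.

(ii): This is Theorem~\ref{thm:depth} with $k=2$.
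\end{proof}

\begin{remark}\label{rem:necessary}
The lower bounds fail for merely continuous operations: by Fact~\ref{fact:Kolmogorov}, $O(m^2)$ continuous functions of one variable, in two levels, give $\lambda_1$ on any cube. They also fail if arbitrary differentiable functions may be combined with case distinctions. Each closed set $\{\lambda_i=0\}$ is the zero set of a smooth function, so $m$ tests produce the indicator vector of the support of $\lambda$, and $\lambda_1$ is a polynomial in this vector and $r$.
\end{remark}

\section{Normals with orthogonal pairs}\label{sec:sparse}

General position excludes orthogonal normals. We now show that the lower bounds persist as long as the nonorthogonal pairs form a sufficiently well connected graph. For a graph $\Gamma$ on $I$, let $\mathcal S_\Gamma$ be the space of symmetric matrices whose off-diagonal entries vanish outside the edges of $\Gamma$. A \emph{bramble} is a family of nonempty connected vertex sets, any two of which have a connected union.

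\begin{fact}{\rm\cite{SeymourThomas}}\label{fact:bramble}
A graph of treewidth $w$ has a bramble for which the smallest vertex set meeting all members has exactly $w+1$ elements.
\end{fact}

The two steps in the next proof are known from \cite{Reed} and \cite{STD}, respectively.

\begin{lemma}\label{lem:linked}
Let $\Gamma$ have treewidth $w$. There are a set $T\subseteq I$ with $|T|=w+1$ and a proper algebraic subset $\mathcal Z$ of $\mathcal S_\Gamma$ such that, for every positive definite $G\in\mathcal S_\Gamma\smallsetminus\mathcal Z$, the matrix $(G^{-1})_{TT}$ has no zero minor.
\end{lemma}

\begin{proof}
Let $T$ be a smallest set meeting all members of the bramble in Fact~\ref{fact:bramble}. Let $A,B\subseteq T$ with $|A|=|B|$, and let $X\subseteq I$ with $|X|<|A|$. The set $(T\smallsetminus A)\cup X$ is smaller than $T$, so some member of the bramble avoids it. This member meets $A$ and avoids $X$. Likewise, some member meets $B$ and avoids $X$. Their union is connected, so $X$ does not separate $A$ from $B$. By Menger's theorem, there are $|A|$ disjoint paths from $A$ to $B$. Each contains exactly one vertex of $A$ and one of $B$, namely its ends, which may coincide.

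Let $G_0\in\mathcal S_\Gamma$ have the entry $3$ on the diagonal, $-1$ on the edges of these paths, and $0$ elsewhere. It is positive definite and block diagonal, with an irreducible tridiagonal block for each path. The corner entry of the inverse of such a block is nonzero. Hence $(G_0^{-1})_{AB}$ has exactly one nonzero entry in each row and column. So $G\mapsto\det(G^{-1})_{AB}$ is a nonzero rational function on $\mathcal S_\Gamma$. Let $\mathcal Z$ be the union of the zero sets of the numerators of these finitely many functions.
\end{proof}

\begin{theorem}\label{thm:treewidth}
Let $\Gamma$ have treewidth $w\geq1$, let $T$ and $\mathcal Z$ be as in Lemma~\ref{lem:linked}, and suppose that $G\in\mathcal S_\Gamma\smallsetminus\mathcal Z$. Let $i\in T$, $k\geq2$ and $d\geq1$.
\begin{enumerate}
\item Every $k$-formula that equals $\lambda_i$ on $\R^m$ has length at least $k^{-1}e^{w/(8k)}$.
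\item Every $k$-scheme of depth at most $d$ that computes $\lambda_i$ on $\R^m$ has size at least $2^{(w+1)/((k+2)d)-1}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $J:=I\smallsetminus T$ and
\[
\tilde G:=G_{TT}-G_{TJ}G_{JJ}^{-1}G_{JT}=\big((G^{-1})_{TT}\big)^{-1}.
\]
This matrix is positive definite. By Lemma~\ref{lem:linked} and Jacobi's identity for the minors of an inverse, it is in general position. For $q\in\R^T$, let $\mu(q)$ be the multipliers belonging to $\tilde G$ and the residual $q$. Define $\xi\in\R^m$ and $r\in\R^m$ by
\[
\xi_T:=\mu(q),\qquad\xi_J:=(1,\ldots,1)^{\intercal}-G_{JJ}^{-1}G_{JT}\,\mu(q),\qquad r:=G\mathbf 1_J+\sum_{l\in T}q_le_l.
\]
Then $(G\xi-r)_J=0$ and $(G\xi-r)_T=\tilde G\mu(q)-q$. For $q$ near $0$ we also have $\xi_J>0$, so $\xi$ satisfies \eqref{eq:KKT} and $\lambda_i(r)=\mu_i(q)$. Substituting this affine expression for $r$ turns a formula or scheme for $\lambda_i$ into one for $\mu_i$ near $0$, with the same length, size and depth. Theorems~\ref{thm:length} and~\ref{thm:depth}, applied to $\tilde G$, finish the proof.
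\end{proof}

For example, the $n\times n$ grid has treewidth $n$ for $n\geq2$. So, for fixed $k$, a discretized obstacle problem on this grid with generic coefficients requires $k$-formulae of length $2^{\Omega(n)}$.

\section{Conclusion and future work}

For normals in general position, the exponential growth noted in \cite{Ouyang} cannot be removed by any formula made of differentiable functions and lexicographically smooth functions of boundedly many variables. Reusing intermediate results does remove it, when arbitrary Lipschitz functions of two variables are available, but only at depth $\Omega(m/\log m)$.

Three questions remain open. First, does Theorem~\ref{thm:length} hold for all Lipschitz operations of two variables, as Theorem~\ref{thm:depth} does? Second, is there a bound $2^{\Omega(m)}$ for formulae that combine case distinctions with products and quotients, when the conditions and the arithmetic are counted as well? Third, does bounded treewidth guarantee a formula of polynomial length? A positive answer to the last question would be a partial converse to Theorem~\ref{thm:treewidth}.

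\end{document}
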